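\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newdefinition{defn}{Definition}
\newdefinition{asm}{Assumption}

\newcommand{\ff}{{\mathrm{L}}}
\newcommand{\rr}{{\mathrm{R}}}
\newcommand{\Xref}{X_{\mathrm{ref}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\co}{co}

\begin{document}
\begin{frontmatter}

\title{Rational wave absorbers for a heterogeneous path graph, with sharp bounds\\ for a single absorber in a class of two-integrator chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper studies $L_2$ string stability of $N$ non-identical agents on a path graph. Martinec, Herman and \v{S}ebek obtained it with irrational wave absorbers at all boundaries between unlike agents and at one end. We first show that rational absorbers give a gain of at most one if the open loops are minimum phase and satisfy the standard condition for a stable wave transfer function. The main results concern damped agents with two integrators for which this condition also holds for averaged models. Here all interior absorbers can be removed: one sufficiently weak first-order filter at the last agent stabilizes every arrangement. If the agents can differ in impedance, the worst gain from the reference to an agent has the exact order $\min\{e^{v},N/\log N\}$, where $v$ bounds the total variation of the logarithm of the impedance. String stability follows for a bounded number of boundaries, and for any number after a static rescaling of the gains. For independent, identically distributed agents with non-constant impedance, the gain has the exact order $\log N$ with probability tending to one. No linear time-invariant controller of the last agent improves the orders $N/\log N$ and $\log N$.
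\end{abstract}

\end{frontmatter}

\section{Introduction}
Vehicle platoons, lumped flexible structures and ladder networks share one interaction pattern: the agents stand in a row and each reacts to its nearest neighbours. A basic requirement is that a command given to the first agent is amplified by at most a fixed factor, however long the row is. This is a form of string stability \cite{Ploeg}. It is difficult to achieve when the open loops contain two integrators \cite{Seiler}. For identical double integrators with symmetric coupling, the peak of the frequency response grows linearly with the number $N$ of agents \cite{Veerman}.

Several length-independent bounds are known. For identical masses with passive connections, they hold for the individual intermass displacements \cite{Yamamoto,Pates}. An asymmetric controller in every agent bounds the spacing errors of identical double integrators when only the leading vehicles are disturbed \cite{Farnam}. Heterogeneous platoons are treated in \cite{Knorn,Monteil}, where a reference signal is supplied to every vehicle.

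Wave-based control \cite{OConnor,Martinec14} acts only where the travelling waves reflect. For identical agents, a controller at one end is enough. The extension to non-identical agents is due to Martinec, Herman and \v{S}ebek \cite{MHS}. They show that each change of dynamics is a reflecting boundary and design a controller that cancels the reflection. Their Theorem~5 states that these controllers, together with an end absorber, give $L_2$ string stability. The controllers are irrational, every boundary needs one, and each uses the exact models on both sides. The effect of inexact models is assessed there by simulation, and stability without the interior absorbers is noted as difficult to decide by the wave approach.

This paper asks how much of that control is needed. We allow the waves to reflect and compare their energy with the power that they carry. Several of the ideas have precedents. Convex-hull stability tests appear in \cite{Lestas}. Energy estimates along a continuous string with coefficients of bounded variation are classical \cite{Cox}. For the one-dimensional Helmholtz equation, Graham and Sauter \cite{Graham} prove a bound exponential in the variation and show that it is essentially sharp. Internal viscosity is used in \cite{Tebou} to make a boundary damper effective for a homogeneous discretized string. In a random chain, waves of frequency $\omega$ localize on the length scale $\omega^{-2}$ \cite{Matsuda}, and the exponential tail that we prove at a fixed frequency has a counterpart in the physics of absorbing random media \cite{Beenakker}. Our lower bound for random chains uses the second-moment method for likelihood ratios from statistics \cite{Ingster}.

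The contributions are as follows: i) under the stability condition for the wave transfer function used in \cite{MHS}, rational absorbers that need no neighbour's model give a gain of at most one (Theorem~\ref{thm:rational}); ii) for damped two-integrator agents that satisfy a convex-hull form of this condition (Assumption~\ref{asm}), one weak first-order absorber replaces all the others, with a gain bound whose order is sharp (Theorems~\ref{thm:main} and~\ref{thm:sharp}, Corollary~\ref{cor}); and iii) under the same assumption, an independent, identically distributed sequence of agents with non-constant impedance has a gain of order $\log N$ (Theorem~\ref{thm:random}).

\section{System model}
All agents are scalar LTI systems with real rational models. CRHP denotes the closed right half-plane. A rational function is \emph{stable} if it is proper and has no CRHP pole. As in \cite{MHS}, the output of agent $i$ is
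\begin{equation}
X_i=M_i^\ff\big(X_{i-1}-X_i+W_i^\ff\big)+M_i^\rr\big(X_{i+1}-X_i+W_i^\rr\big),\qquad 1\le i\le N.\label{eq:model}
\end{equation}
Here $X_0=\Xref$ is the reference, and the second term is absent for $i=N$. The functions $M_i^\ff$ and $M_i^\rr$ are the left and right open-loop transfer functions (OLTFs). The inputs $W_i^\ff$ and $W_i^\rr$ are zero unless specified.

\begin{defn}
The system is \emph{stable} if the transfer functions to the outputs from $\Xref$, and from signals added to the $W_i^\ff$, are stable. Its \emph{gain} is
\[
\Gamma=\max_{1\le i\le N}\|T_{0,i}\|_\infty,\qquad T_{0,i}=X_i/\Xref .
\]
A family of systems is \emph{$L_2$ string stable} if $\Gamma$ is bounded on the family.
\end{defn}

\subsection{Wave transfer function and boundaries}
For an OLTF $M$, put $\alpha=2+1/M$. The wave transfer function (WTF) $G$ is the root of $G+G^{-1}=\alpha$ with $|G|\le1$. We call $M$ \emph{admissible} if it is proper, has no CRHP zeros, has no CRHP poles other than the origin, and
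\begin{equation}
M(s)\notin(-\infty,-1/4]\quad\text{for all $s$ in the CRHP, including $s=\infty$.}\label{eq:adm}
\end{equation}
This is the condition through which stability of the WTF is obtained in the proof of \cite[Lemma~2]{MHS}. It excludes the borderline case in which the Nyquist plot touches the interval. For admissible $M$, the WTF is analytic in the open right half-plane and continuous on the CRHP with $\infty$. There $|G|<1$, except that $G(0)=1$ if $M$ has an integrator.

Following \cite{MHS}, there is a \emph{soft boundary} between agents $i$ and $i+1$ if $M_i^\rr\ne M_{i+1}^\ff$, and a \emph{hard boundary} at agent $i$ if $M_i^\ff\ne M_i^\rr$.

\subsection{Agents with two integrators}
Any sequence of non-zero OLTFs can be factored recursively as
\begin{equation}
M_i^\ff=K_i/Q_i,\qquad M_i^\rr=K_{i+1}/Q_i .
\end{equation}
One may regard $1/Q_i$ as the plant and $K_i$ as the link between agents $i-1$ and $i$. A soft boundary is a change of $Q_i$ and a hard boundary is a change of $K_i$. By a \emph{chain} we mean a system with arbitrary $Q_i\in\mathcal Q$ and $K_i\in\mathcal K$, where the two sets satisfy the following assumption. It is in force everywhere except in Theorem~\ref{thm:rational}.

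\begin{asm}\label{asm}
The sets $\mathcal Q$ and $\mathcal K$ consist of real rational functions without poles in a fixed open half-plane containing the CRHP. They are compact under locally uniform convergence in that half-plane; for instance, they may be finite. In addition:
\begin{itemize}
\item[(A1)] Every $Q\in\mathcal Q$ and $K\in\mathcal K$ has an expansion
\[
Q=ms^2\big(1+qs+O(s^2)\big),\qquad K=k\big(1+\kappa s+O(s^2)\big),\qquad m,k>0,
\]
and $\max_{\mathcal Q}q<\min_{\mathcal K}\kappa$.
\item[(A2)] $K(s)/Q(s)\to0$ as $s\to\infty$ in the CRHP, uniformly on $\mathcal Q\times\mathcal K$.
\item[(A3)] $Q(s)+\lambda K(s)\ne0$ for all $s\ne0$ in the CRHP, all $\lambda\in[0,4]$, and all $Q$, $K$ in the convex hulls $\co\mathcal Q$, $\co\mathcal K$.
\end{itemize}
\end{asm}
Condition (A1) asks for two integrators and for damping, in the form of a phase lead at low frequencies. For a single model, (A3) amounts to (\ref{eq:adm}) together with the absence of non-zero CRHP poles. In general, it imposes this on the averaged models as well. Section~\ref{sec:example} verifies the assumption for a standard vehicle model.

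The \emph{impedance} of agent $i$ is $Z_i=\sqrt{m_ik_i}$. The impedance of a block $I$ of consecutive agents is
\[
Z(I)=\Big(\sum_{i\in I}m_i\Big/\sum_{i\in I}k_i^{-1}\Big)^{1/2}.
\]
It lies between the smallest and the largest $Z_i$ of the block.

\begin{defn}
The \emph{variation} $V_L$ of a chain is the minimum of $\sum_l|\log Z(I_{l+1})-\log Z(I_l)|$ over all partitions into consecutive blocks $I_1,I_2,\dots$ of at most $L$ agents. We write $V=V_1=\sum_{i<N}|\log(Z_{i+1}/Z_i)|$.
\end{defn}

\subsection{First-order end absorbers}
Let $R(s)=\tau s/(1+s)$ with $\tau>0$. The \emph{rear absorber} and the \emph{front absorber} are, respectively,
\begin{equation}
W_N^\ff=-RX_N\qquad\text{and}\qquad W_1^\ff=(R-1)(\Xref-X_1).
\end{equation}
In a platoon, the first is a filtered time headway used by the last vehicle only. The second places $R$ in series with the left controller of the first agent.

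For the lower bounds we allow more. A \emph{rear law} is any LTI rule for $W_N^\ff$ that gives $T_{0,i}\in\mathcal H_\infty$ for all $i$, the other inputs being zero. It may be irrational, use the reference and all outputs, and depend on all models.

\section{Description of waves at low frequencies}
The letters $c$ and $C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ may depend on $\mathcal Q$, $\mathcal K$, $\tau$ and $L$, but not on $N$, the frequency or the arrangement of the agents.

Fix $\mu$ with $\max q<\mu<\min\kappa$ and let $\Lambda=s(1+\mu s)$. Define
\begin{align*}
a_i&=Q_i/\Lambda=m_is\big(1-(\mu-q_i)s+O(s^2)\big),\\
b_i&=\Lambda/K_i=k_i^{-1}s\big(1-(\kappa_i-\mu)s+O(s^2)\big),\\
\zeta_i&=K_iR/\Lambda=\tau k_i\big(1+O(s)\big).
\end{align*}
The remainders are uniform by compactness. For real $\beta$ we have $\re(s-\beta s^2)=(1-2\beta\re s)\re s+\beta|s|^2$. Hence there is $\omega_0\in(0,1)$, independent of $\tau$, such that
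\begin{equation}
\re a_i\ge c|s|^2,\qquad \re b_i\ge c|s|^2,\qquad \re\zeta_i\ge c\label{eq:positive}
\end{equation}
for $s$ in the CRHP with $|s|\le\omega_0$. We also take $\omega_0$ so small that $\im b_i(\jmath\omega)\ge c\omega$ for $0<\omega\le\omega_0$. In the rest of this section, $s=\jmath\omega$ with $0<\omega\le\omega_0$.

Let $Y_{i-1}=(X_{i-1}-X_i)/b_i$ and $U_i=(X_i,Y_i)^{\mathsf T}$. For an agent $i<N$ without external input, (\ref{eq:model}) reads $Y_{i-1}=Y_i+a_iX_i$. Therefore
\begin{equation}
U_{i-1}=S_iU_i,\qquad
S_i=\begin{pmatrix}1+a_ib_i&b_i\\a_i&1\end{pmatrix}
=I+\jmath\omega\begin{pmatrix}0&k_i^{-1}\\m_i&0\end{pmatrix}+O(\omega^2),\qquad\det S_i=1.\label{eq:rec}
\end{equation}
This also holds for $i=N$ if we put $Y_N=\zeta_NX_N$ for the rear absorber and $Y_N=0$ for a free end.

\subsection{Energy and power of the waves}
We call $E_i=|X_i|^2+|Y_i|^2$ the energy and $J_i=\re(X_i\bar Y_i)$ the power. From (\ref{eq:rec}) we get $J_{i-1}-J_i=|X_i|^2\re a_i+|Y_{i-1}|^2\re b_i$, and so
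\begin{equation}
c\omega^2E_i\le J_{i-1}-J_i\le C\omega^2E_i.\label{eq:power}
\end{equation}
We also use the weighted energy $\mathcal E_Z(U)=Z|X|^2+|Y|^2/Z$. Let $S$ be the product of the matrices $S_i$ over a block $I$ of at most $L$ agents. For $Z$ in a fixed compact subset of $(0,\infty)$, expanding to first order gives
\begin{equation}
\mathcal E_Z(SU)=\mathcal E_Z(U)+2\omega\im(X\bar Y)\sum_{i\in I}\Big(\frac{Z}{k_i}-\frac{m_i}{Z}\Big)+O(\omega^2)|U|^2.\label{eq:energy}
\end{equation}
The term of order $\omega$ vanishes for $Z=Z(I)$. The remainder has the same order as the power loss in (\ref{eq:power}), which is why it cannot accumulate along the chain.

\begin{lem}\label{lem:energy}
Let $U$ satisfy (\ref{eq:rec}) between the indices $l$ and $n$, taken in either order. Then
\[
E_l\le C\Theta\Big(E_n+\omega^2\sum_iE_i\Big),\qquad
\Theta=\min\{e^{V_L},\,\omega^{-1},\,e^{C\omega N}\},
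\]
where the sum is over $\min(l,n)<i\le\max(l,n)$.
\end{lem}
\begin{proof}
Since $\|S_i^{\pm1}\|\le1+C\omega$, we have $E_i\le e^{C\omega|i-i'|}E_{i'}$. This gives the bound with $e^{C\omega N}$. It also gives $E_l\le CE_n$ if $|l-n|\le1/\omega$. Otherwise, the sum has at least $\lfloor1/\omega\rfloor$ terms that are at least $cE_l$, so $E_l\le C\omega\sum_iE_i$. This proves the bound with $\omega^{-1}$.

Finally, take a partition that attains $V_L$ and move from $n$ to $l$. By (\ref{eq:energy}), crossing a complete block $I$ adds at most $C\omega^2E_{\max I}$ to $\mathcal E_{Z(I)}$. Changing the weight from $Z$ to $Z'$ between two blocks multiplies the weighted energy by at most $e^{|\log(Z'/Z)|}$. The product of these factors is at most $e^{V_L}$. The incomplete blocks at the two ends cost a constant factor.
\end{proof}

\begin{lem}\label{lem:swr}
With the rear absorber, every non-zero solution has $J_l>0$ for $0\le l\le N$. The ratios $\rho_l=E_l/J_l$ satisfy
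\[
\rho_l\le C\Theta,\qquad |X_l|\le\rho_l|Y_l|,\qquad \max_i|X_i|\le|X_0|\max_l\rho_l .
\]
\end{lem}
\begin{proof}
By (\ref{eq:positive}), $J_N=|X_N|^2\re\zeta_N\ge cE_N>0$. Summing (\ref{eq:power}) yields $J_l\ge c(E_N+\omega^2\sum_{i>l}E_i)$, and Lemma~\ref{lem:energy} gives the first inequality. The second follows from $|X_l|^2\le\rho_lJ_l\le\rho_l|X_l||Y_l|$. Let $\rho=\max_l\rho_l$. Then $J_0^2\le|X_0|^2E_0\le|X_0|^2\rho J_0$, and hence $|X_i|^2\le\rho J_i\le\rho J_0\le\rho^2|X_0|^2$.
\end{proof}

\subsection{Trapping of the waves}
A large gain arises when a wave is held between the leader and a strongly reflecting group of agents. The next two lemmas make this precise.

\begin{lem}\label{lem:trap}
Let $1/N<\omega\le\omega_0$. Under any rear law, the response satisfies $|Y_0|\le C\max_{0\le i\le N}|X_i|$. Suppose further that for some $n<N$ the solution $U^*$ of (\ref{eq:rec}) with $U_n^*=(0,1)^{\mathsf T}$ satisfies
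\[
|X_0^*|\le\varepsilon|Y_0^*|,\qquad |Y_0^*|\ge1/\varepsilon .
\]
Then $\max\{1,\Gamma\}\ge c/\varepsilon$. The constants do not depend on the rear law.
\end{lem}
\begin{proof}
Let $l=\lfloor1/\omega\rfloor<N$. From $Y_{i-1}-Y_i=a_iX_i$ we get $|Y_i-Y_0|\le C\max|X|$ for $i\le l$. Substitute this into $X_0-X_l=\sum_{i\le l}b_iY_{i-1}$ and use $|\sum_{i\le l}b_i|\ge c$ and $\sum_{i\le l}|b_i|\le C$. This proves the first claim.

Because $\det S_i=1$, the determinant of $(U_i,U_i^*)$ is the same for all $i\le n$. Thus $X_0Y_0^*-Y_0X_0^*=X_n$. For $X_0=1$ this gives
\[
1\le\varepsilon(|Y_0|+|X_n|)\le C\varepsilon\max\{1,\Gamma\}.
\]
The hypothesis holds with $2\varepsilon$ at all nearby frequencies, so it is enough that the response is defined almost everywhere.
\end{proof}

\begin{lem}\label{lem:mirror}
Given $r>1$ and $H\ge0$, there are $\varepsilon_0$ and $C$, depending only on $r$ and $H$, with the following property. Let $U^{(l-1)}=D_lU^{(l)}$ for $1\le l\le d$, where $D_l$ is within $\varepsilon_l\le\varepsilon_0$ of $\pm\diag(1/r,r)$. Put $h_l=X^{(l)}/Y^{(l)}$ and suppose that $Y^{(d)}\ne0$ and $|h_d|\le H$. Then
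\[
|h_l|\le H+1,\qquad |Y^{(l-1)}|\ge r^{1/2}|Y^{(l)}|,\qquad |h_0|\le Hr^{-2d}+C\sum_{l=1}^dr^{-2l}\varepsilon_l .
\]
\end{lem}
\begin{proof}
If $|h_l|\le H+1$, then $Y^{(l-1)}=\pm(r+O(\varepsilon_l))Y^{(l)}$ and $h_{l-1}=r^{-2}h_l+O(\varepsilon_l)$. For small $\varepsilon_0$, all three claims follow by downward induction.
\end{proof}

\section{Rational absorbers}
We begin with general agents and a controller at each boundary. We then remove the interior controllers and determine what their removal costs.

\subsection{Absorbers at all boundaries}
\begin{thm}\label{thm:rational}
For every admissible $M$ there is a stable rational filter $F_M$, depending only on $M$, with the following property. Consider any system (\ref{eq:model}) with admissible OLTFs. Let agent $i$ apply
\begin{equation}
W_i^\ff=\big(F_{M_i^\ff}-1\big)X_i,\qquad W_i^\rr=X_i-X_{i+1}\label{eq:cut}
\end{equation}
whenever there is a hard boundary at $i$ or a soft boundary between $i$ and $i+1$. Let agent $N$ apply the first of these laws. Then the system is stable and $\Gamma\le1$, for any number and position of the boundaries.
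\end{thm}
The proof is in \ref{app:rational}. The second law in (\ref{eq:cut}) switches off the right controller, and the first replaces the follower by a finite-order model. The bound is the same as that obtained in \cite{MHS} with exact irrational absorbers at the boundaries and at the rear end.

\subsection{Stability with a single absorber}
The following theorem, proved in \ref{app:main}, is the main result.
\begin{thm}\label{thm:main}
Under Assumption~\ref{asm} there is $\tau_0>0$, depending only on $\mathcal Q$ and $\mathcal K$, such that the following holds for $0<\tau\le\tau_0$, every $L\ge1$ and every chain.
\begin{itemize}
\item[i)] With the rear absorber alone, the system is stable, $T_{0,i}(0)=1$, and
\begin{equation}
\Gamma\le C\min\Big\{e^{V_L},\ \frac{N}{\log(N+1)}\Big\}.\label{eq:main}
\end{equation}
\item[ii)] With the front absorber alone, all $T_{0,i}$ are stable and (\ref{eq:main}) holds with $\Gamma^2$ in place of $\Gamma$.
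\end{itemize}
\end{thm}
The same filter serves all chains, and it need not match the impedance of any agent. Part ii) concerns only the response to $\Xref$, because with the front absorber a common shift of all agents is an equilibrium.

\begin{cor}\label{cor}
Under Assumption~\ref{asm}, either end absorber with a sufficiently small $\tau$ makes each of the following families $L_2$ string stable:
\begin{itemize}
\item[a)] chains with a bounded number of soft and hard boundaries;
\item[b)] chains with monotone impedances $Z_i$;
\item[c)] chains in which $(Q_i,K_i)$ is periodic with a bounded period;
\item[d)] all chains, after every OLTF $M$ is multiplied by the constant that makes $\lim_{s\to0}s^2M(s)=\gamma$, where $0<\gamma\le\min k/\max m$ is fixed.
\end{itemize}
\end{cor}
\begin{proof}
The impedances lie in a compact subset of $(0,\infty)$. Hence $V$ is bounded in a) and b). In c), take the periods as blocks. All of them, except possibly the last, have the same impedance.

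In d), let $m_+=\max m$. The rescaled chain has the factors $(m_+/m_i)Q_i$ and $(\gamma m_+/k_i)K_i$, so $V=0$. Compactness, (A1) and (A2) are preserved. Convex combinations of the rescaled factors have the form $tQ$ and $t'K$, where $Q\in\co\mathcal Q$, $K\in\co\mathcal K$ and $0<t'\le1\le t$. Hence (A3) is preserved too, and Theorem~\ref{thm:main} applies to the rescaled sets.
\end{proof}
In case d), every agent may have different dynamics. Besides the common number $\gamma$, each needs to know only its own two low-frequency gains.

\subsection{The worst arrangement of the agents}
Both terms in (\ref{eq:main}) are attained up to a constant factor. The proof is in \ref{app:sharp}.
\begin{thm}\label{thm:sharp}
Let Assumption~\ref{asm} hold, and let $\mathcal Q\times\mathcal K$ contain two pairs with different impedances.
\begin{itemize}
\item[i)] For the rear absorber with $0<\tau\le\tau_0$, every $N\ge1$ and every $v\ge0$, there is a chain with $V\le v$ and $\Gamma\ge c\min\{e^v,N/\log(N+1)\}$.
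\item[ii)] For every sufficiently large $N$, there is a chain for which $\Gamma\ge cN/\log N$ under every rear law.
\end{itemize}
\end{thm}
Thus control of the last agent alone cannot make all arrangements string stable. Some further action, such as the rescaling in Corollary~\ref{cor}d), is necessary.

\subsection{Random arrangement of the agents}
A random chain typically has $V$ of order $N$, and then (\ref{eq:main}) gives only $N/\log N$. Its gain is in fact much smaller, although unbounded. The proof is in \ref{app:random}.
\begin{thm}\label{thm:random}
Let Assumption~\ref{asm} hold. Let the pairs $(Q_i,K_i)$ be independent and identically distributed in $\mathcal Q\times\mathcal K$, with $Z_i$ not almost surely constant. For the rear absorber with $0<\tau\le\tau_0$,
\[
\Prob\big(c\log N\le\Gamma\le C\log N\big)\to1\qquad\text{as }N\to\infty,
\]
and $c\log N\le\Ex\Gamma\le C\log N$ for $N\ge2$. The constants may also depend on the distribution. With probability tending to one, the lower bound holds simultaneously for all rear laws.
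\end{thm}
If $Z_i$ is almost surely constant, then $V=0$ and the chain is string stable by Theorem~\ref{thm:main}. The growth order is therefore determined for every distribution on $\mathcal Q\times\mathcal K$.

\subsection{Discussion of the absorbers}
Theorem~\ref{thm:main} is uniform over $\mathcal Q$ and $\mathcal K$, so these sets can represent model uncertainty. An error shared by a whole homogeneous section does not affect string stability as long as the number of sections is bounded. Independent errors in the impedances of individual agents do affect it, however small they are, but only logarithmically.

The results concern the response to the reference, as in \cite{MHS}. They give no length-independent bound for disturbances acting on all agents. The constants are not optimized, and we do not claim that (A3) is necessary.

\section{Examples}\label{sec:example}
Consider vehicles with an actuator lag and PD coupling,
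\[
Q=ms^2(1+qs),\qquad K=k(1+\kappa s).
\]
Let $m,k,\kappa>0$ and $q\ge0$ range over compact intervals with $\max q<\min\kappa$. Conditions (A1) and (A2) are immediate. Convex combinations have the same form, with parameters in the same intervals. For $\lambda>0$, the polynomial $mqs^3+ms^2+\lambda k\kappa s+\lambda k$ is Hurwitz because $\kappa>q$. For $\lambda=0$, its only CRHP root is zero. Hence (A3) holds.

For this class \emph{every} $\tau>0$ may be used. Indeed,
\[
a=\frac{m}{\mu}\Big(qs+\frac{(\mu-q)s}{1+\mu s}\Big),\qquad
\frac1b=\frac ks+\frac{k(\kappa-\mu)}{1+\mu s},\qquad
\zeta=\frac{\tau k(1+\kappa s)}{(1+s)(1+\mu s)}
\]
have positive real parts at all $s\ne0$ in the CRHP. The first inequality in (\ref{eq:coercive}) below then holds at all these points. It replaces the middle-frequency step of \ref{app:main}, which is the only step that needs a small $\tau$.

The example with four boundaries in \cite[Sec.~5]{MHS}, with its free parameter equal to one, belongs to this class. Its factors are
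\[
Q\in\{s^2(1+s/4),\ 3s^2(1+s/3),\ 16s^2(1+s/4)\},\qquad K\in\{1+s,\ 4(1+s),\ 16(1+s)\}.
\]
The five sections have impedances $1,\sqrt3,\sqrt{12},8,16$, so $V=\log16$. The design of \cite{MHS} places irrational controllers at six interior agents and at one end. By Theorem~\ref{thm:main}, the single law $W_N^\ff=-\tau sX_N/(1+s)$ already gives string stability, whatever the lengths of the sections.

As a second example, take cars and trucks that differ in $m$ and share the same $K$, with the rear absorber. The gain is bounded if the two types are sorted or if they alternate. It is of order $\log N$ if the types are chosen by coin tosses, and of order $N/\log N$ in the worst arrangement.

\section{Conclusion}
Exact cancellation of reflections is not needed for string stability of a heterogeneous path graph. For admissible open loops, rational filters at the boundaries give a gain of at most one. For two-integrator agents satisfying Assumption~\ref{asm}, one weak first-order filter is enough whenever the variation of the impedance is bounded, and a static rescaling of the gains always achieves this.

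Under the same assumption, agents with unmatched impedances lead to a gain of order $\log N$ in an independent random arrangement and $N/\log N$ in the worst one. In both cases the first-order filter has the best order among all LTI controllers of the last agent.

\appendix

\section{Proof of Theorem~\ref{thm:rational}}\label{app:rational}
The laws (\ref{eq:cut}) turn the system into a cascade of homogeneous sections, each ending at a controlled agent. Consider a section with OLTF $M$ and last agent $n$, and write $F=F_M$. Its equations are $\alpha X_i=X_{i-1}+X_{i+1}$ for $i<n$ and $(\alpha-F)X_n=X_{n-1}$. Therefore $X_i=f_{n-i+1}X_{i-1}$, where
\begin{equation}
f_0=F,\qquad f_{l+1}=1/(\alpha-f_l).\label{eq:iter}
\end{equation}
If signals $d_i$ are added to the $W_i^\ff$, the same elimination gives $X_i=f_{n-i+1}(X_{i-1}+\tilde d_i)$, with $\tilde d_n=d_n$ and $\tilde d_i=d_i+f_{n-i}\tilde d_{i+1}$. It is thus enough to find a stable $F$ for which every $f_l$ is stable with $\|f_l\|_\infty\le1$.

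Let $\nu$ be the number of integrators in $M$. If $\nu\ge3$, then $1/M$ takes small negative real values in the right half-plane near zero, contrary to (\ref{eq:adm}). Two cases remain.

\emph{Case $\nu\in\{0,2\}$.} The function $\alpha^2-4=M^{-1}(4+M^{-1})$ has the even order $\nu$ at zero, so $G$ extends analytically to a neighbourhood of zero. The function $1-|G(\jmath\omega)|^2$ is then real analytic near zero. It is positive for $\omega\ne0$ and at infinity. With $z=s/(1+s)$, it follows that $1-|G|\ge c|z|^d$ on the imaginary axis for some integer $d\ge1$.

The variable $z$ maps the CRHP with $\infty$ onto the disc $|z-1/2|\le1/2$. Write $G=F_0(z)+z^dG_1(z)$, where $F_0$ is the Taylor polynomial of degree $d-1$ at zero. The function $G_1$ is continuous on the disc, analytic inside and real for real $z$. Hence it is a uniform limit of real polynomials. Replacing $G_1$ by a polynomial within distance $c$ gives a stable rational $F$ with
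\begin{equation}
|F-G|\le1-|G|\quad\text{on the imaginary axis.}\label{eq:disc}
\end{equation}
Suppose that $f_l$ is stable and satisfies (\ref{eq:disc}). Then $|G(f_l-G)|\le|G|(1-|G|)\le1/4$ on the axis, and the bound $1/4$ extends to the CRHP by the maximum principle. We have
\[
f_{l+1}=\frac{G}{1-G(f_l-G)},\qquad f_{l+1}-G=\frac{G^2(f_l-G)}{1-G(f_l-G)} .
\]
The first formula shows that the rational function $f_{l+1}$ is bounded in the CRHP, hence stable. On the axis, the denominator has modulus at least $1-|G|+|G|^2\ge|G|^2$. So $f_{l+1}$ satisfies (\ref{eq:disc}) as well. By induction, all $f_l$ are stable and $\|f_l\|_\infty\le1$.

\emph{Case $\nu=1$.} We use the continued-fraction approximants of \cite[Sec.~3.3]{Martinec14}, which are the iterates of (\ref{eq:iter}) started from $1$. With $G=e^{-\theta}$, they are
\[
g_l=\frac{G+G^{2l}}{1+G^{2l+1}}=\frac{\cosh((l-\frac12)\theta)}{\cosh((l+\frac12)\theta)} .
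\]
They are stable, since $1+G^{2l+1}$ does not vanish in the CRHP or at infinity. For small real $\omega$, write $\theta(\jmath\omega)=u+\jmath v$, with $\theta(0)=0$. From $2\cosh\theta-2=1/M$ we get $\theta^2=\jmath\beta\omega+O(\omega^2)$ with a real $\beta\ne0$. Hence $u^2-v^2=O(\omega^2)$ and $u^2\ge c|\omega|$. So $|u^2-v^2|\le C_0u^4$ on some interval $|\omega|\le\omega_1$.

For $y>0$, the function $2|\cosh(y\theta/2)|^2=\cosh yu+\cos yv$ has the derivative
\[
u\sinh yu-v\sin yv\ge y(u^2-v^2)+y^3u^4/6,
\]
which is non-negative when $y^2\ge6C_0$. Thus $|g_l|\le1$ for $|\omega|\le\omega_1$ and all large $l$. For $|\omega|\ge\omega_1$ we have $\sup|G|<1$, and $g_l\to G$ uniformly. Hence $\|g_l\|_\infty\le1$ for all $l\ge l_0$, and we take $F=g_{l_0}$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\emph{Part i).} Multiplying the $i$th equation in (\ref{eq:model}) by $Q_i$ gives $A(s)X=K_1e_1\Xref$, where $X=(X_1,\dots,X_N)^{\mathsf T}$ and $e_i$ is the $i$th unit vector. A signal added to $W_i^\ff$ enters through $K_ie_i$. The matrix $A$ is tridiagonal. For a unit vector $z\in\mathbb C^N$ and $z_0=0$,
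\begin{equation}
z^*Az=\sum_{i=1}^NQ_i|z_i|^2+\sum_{i=1}^NK_i|z_{i-1}-z_i|^2+K_NR|z_N|^2.\label{eq:form}
\end{equation}
Note that $|R|\le\tau$ in the CRHP. We take $\tau_0\le1$ and divide the CRHP into three regions.

By (A2), there is $\Omega>\omega_0$ such that $\|\diag(Q_i)^{-1}A-I\|\le1/2$ and $|K_i/Q_i|\le1$ for $|s|\ge\Omega$. All the transfer functions are uniformly bounded there.

Let $\omega_0\le|s|\le\Omega$. Since $\sum|z_{i-1}-z_i|^2\le4$, the first two sums in (\ref{eq:form}) add up to $Q(s)+\lambda K(s)$ with $Q\in\co\mathcal Q$, $K\in\co\mathcal K$ and $\lambda\in[0,4]$. The set of all such values is compact, because convex combinations of three points suffice in the plane. By (A3), its distance $\delta$ from zero is positive. Choose $\tau_0$ so that $\tau_0|K(s)|\le\delta/2$ in this region for all $K\in\mathcal K$. Then $\|A^{-1}\|\le2/\delta$.

For $0<|s|\le\omega_0$, (\ref{eq:positive}) gives
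\begin{equation}
\re\big(z^*Az/\Lambda\big)\ge\min_i\re a_i\ge c|s|^2,\qquad\text{hence}\qquad\|A^{-1}\|\le C|s|^{-3}.\label{eq:coercive}
\end{equation}
At $s=0$, the form (\ref{eq:form}) is positive definite and $X_i=\Xref$ solves the equations. Thus the system is stable, $T_{0,i}(0)=1$, and $|T_{0,i}(\jmath\omega)|\le C$ for $\omega\ge\omega_0$.

For $0<\omega\le\omega_0$, Lemma~\ref{lem:swr} gives $|T_{0,i}(\jmath\omega)|\le C\Theta$. Let $C$ now be the constant in the exponent of $\Theta$. If $\omega\le\log(N+1)/(2CN)$, then $e^{C\omega N}\le\sqrt{N+1}$. Otherwise $\omega^{-1}\le2CN/\log(N+1)$. This proves (\ref{eq:main}).

\emph{Part ii).} Now $K_1$ is replaced by $K_1R$, and the last term of (\ref{eq:form}) is absent. The three regions are treated as before, with $K_1R|z_1|^2$ in place of that term. So $A(s)$ is invertible for $s\ne0$ in the CRHP, and $|T_{0,i}|\le C$ for $|s|\ge\omega_0$.

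Let $s=\jmath\omega$, $0<\omega\le\omega_0$, and $\Xref=1$. The recursion (\ref{eq:rec}) holds for $2\le i\le N$ with $J_N=0$. Hence $J_1\ge c\omega^2\sum_{i>1}E_i$ by (\ref{eq:power}). The equation of the first agent is $\zeta_1=Y_1+(a_1+\zeta_1)X_1$. Multiplying it by $\bar X_1$ and taking real parts gives $C|X_1|\ge J_1+c|X_1|^2$. Therefore $X_1$, $Y_1$ and $J_1$ are bounded, and Lemma~\ref{lem:energy} with $n=1$ gives $|X_i|^2\le C\Theta$. In particular, the rational function $T_{0,i}$ has no pole at zero. The bound on $\Theta$ from part i) completes the proof.\qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
The chain is a discrete version of the quarter-wave mirror of optics. For a pair $(Q,K)$ with impedance $Z$, put
\[
t=\sqrt{m/k},\qquad\Sigma_Z=\jmath\begin{pmatrix}0&1/Z\\Z&0\end{pmatrix}.
\]
Then $\Sigma_Z^2=-I$, and the matrix in (\ref{eq:rec}) is $e^{\omega t\Sigma_Z}+O(\omega^2)$. A layer of $\lceil\pi/(2\omega t)\rceil$ such agents therefore has the matrix $\Sigma_Z+O(\omega)$. Take two pairs with impedances $Z>Z'$ and let $r=Z/Z'$. A layer of the first type followed by a layer of the second has the matrix
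\[
\Sigma_Z\Sigma_{Z'}+O(\omega)=-\diag(1/r,r)+O(\omega).
\]
Let $N$ be large, $1\le d\le\lceil2\log N/\log r\rceil$ and $\omega=C_1d/N$. For a sufficiently large constant $C_1>1$, a sequence of $d$ double layers has length $n\le N/2$. Fill the remaining positions with the second type. Then $V=(2d-1)\log r$ and $1/N<\omega$. Moreover, $\omega\to0$ as $N\to\infty$, so Lemma~\ref{lem:mirror} applies to the double layers.

For i), choose $d=\lfloor\min\{v,\log N\}/(2\log r)\rfloor$, so that $V\le v$. If $d=0$ or $N$ is bounded, a homogeneous chain proves the claim, since $\Gamma\ge T_{0,1}(0)=1$. Otherwise, apply Lemma~\ref{lem:swr} to the homogeneous chain behind agent $n$. It gives $|X_n/Y_n|\le C$. By Lemma~\ref{lem:mirror}, $|X_0/Y_0|\le C(r^{-2d}+\omega)$. The first claim of Lemma~\ref{lem:trap} now yields
\[
\Gamma\ge c\min\{r^{2d},N/d\}\ge c\min\{e^v,N/\log(N+1)\}.
\]

For ii), choose $d=\lceil2\log N/\log r\rceil$ and apply Lemma~\ref{lem:mirror} to $U_n^*=(0,1)^{\mathsf T}$. We obtain $|X_0^*|\le C\omega|Y_0^*|$ and $|Y_0^*|\ge r^{d/2}\ge N$. Lemma~\ref{lem:trap} with $\varepsilon=C\log N/N$ gives the result.\qed

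\section{Proof of Theorem~\ref{thm:random}}\label{app:random}
Multiplying all $Q$ and $K$ by one positive constant does not change the system. We may therefore assume that $\Ex m_i=\Ex k_i^{-1}=\bar t$. Put
\[
t_i=(k_i^{-1}+m_i)/2,\qquad\xi_i=(k_i^{-1}-m_i)/2 .
\]
The $\xi_i$ are bounded and have zero mean. Since $\xi_i=0$ is equivalent to $Z_i=1$, we have $\sigma^2=\Ex\xi_i^2>0$.

\subsection*{Upper bound}
Fix $\omega\in(0,\omega_0]$. From (\ref{eq:energy}) with $Z=1$ and from (\ref{eq:power}),
\[
cE_i\le E_{i-1}\le E_i(1+\omega\xi_i\eta_i+C\omega^2),\qquad J_{i-1}\ge J_i(1+c\omega^2\rho_i),
\]
where $\eta_i=4\im(X_i\bar Y_i)/E_i\in[-2,2]$. By Lemma~\ref{lem:swr}, $\omega^2\rho_i\le C$. Dividing the two estimates thus gives
\[
\rho_{i-1}\le\rho_i+\omega\xi_i\eta_i\rho_i+C\omega^2\rho_i-c\omega^2\rho_i^2 .
\]
For $i<N$, the pairs with index greater than $i$ determine $U_i$ up to a scalar factor. Hence they determine $\rho_i$ and $\eta_i$, while $\xi_i$ is independent of them. Denote conditioning on these pairs by $\mathcal F_i$. Hoeffding's lemma, $\Ex e^{y\xi_i}\le e^{Cy^2}$, gives for $\vartheta>0$
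\[
\Ex\big[e^{\vartheta\rho_{i-1}}\,\big|\,\mathcal F_i\big]\le\exp\big(\vartheta\rho_i+\vartheta\omega^2\rho_i(C+C\vartheta\rho_i-c\rho_i)\big).
\]
Fix $\vartheta$ with $C\vartheta\le c/2$. The right side is at most $e^{\vartheta\rho_i}$ if $\rho_i\ge2C/c$, and it is bounded by a constant otherwise. Since $\rho_N,\rho_{N-1}\le C$, induction yields $\Ex e^{\vartheta\rho_i}\le CN$ for all $i$.

Take a grid in $[1/N,\omega_0]$ with spacing at most $N^{-6}$ and $O(N^6)$ points. Let $\rho^*$ be the maximum of $\rho_i$ over $i$ and the grid. Then $\Ex e^{\vartheta\rho^*}\le CN^8$. By (\ref{eq:coercive}) and $\|dA/ds\|\le C$, the derivative of $T_{0,i}(\jmath\omega)$ is at most $CN^6$ on this interval. For $\omega\le1/N$ we have $\Theta\le C$, and for $\omega\ge\omega_0$ we have $|T_{0,i}|\le C$. Lemma~\ref{lem:swr} therefore gives $\Gamma\le\rho^*+C$. The upper bounds follow from the inequalities of Markov and Jensen.

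\subsection*{Lower bound}
We bias the distribution so that the first agents form a mirror for one frequency. We then show that a mixture of these biased distributions, over many frequencies, is close to the original one.

\emph{Step 1: the biased distributions.} A small $\epsilon>0$ and a large integer $B$ will be fixed later. The constants do not depend on them unless stated, and $N$ is large depending on both. Put
\[
x=\epsilon\log N,\qquad P=\lfloor N^{1/3}\rfloor,\qquad r=e^{\sigma^2/2},\qquad d=\lceil2\log x/\log r\rceil .
\]
For an integer $p\in[P,2P]$, let $\omega_p=2\pi/(\bar tp)$ and $w=p\lceil p/x\rceil$. Then $c/x\le\omega_p^2w\le C/x$. Starting at agent $1$, form consecutive blocks $I_0,\dots,I_d$ with
\[
|I_0|=Bw,\qquad|I_l|=l^2w\quad(1\le l\le d).
\]
All lengths are multiples of $p$, and their sum $n$ satisfies $n\le Cd^3w<N$. Define
\[
\theta_i^p=-\frac{\sin(4\pi i/p)}{\omega_pl^2w}\quad\text{for }i\in I_l,\ l\ge1,
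\]
and $\theta_i^p=0$ otherwise. Since $|\theta_i^p|\le Cx/P\to0$, the product $\mathcal L_p=\prod_i(1+\theta_i^p\xi_i)$ is a probability density with respect to $\Prob$. Call the resulting distribution $\Prob_p$. The pairs remain independent under it.

\emph{Step 2: the matrices of the blocks.} By (\ref{eq:rec}), $S_i=I+\omega(t_i\Sigma+\xi_i\Xi)+O(\omega^2)$, where
\[
\Sigma=\jmath\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\Xi=\jmath\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad D=\Sigma\Xi=-\Xi\Sigma=\diag(1,-1).
\]
The matrix $e^{\varphi\Sigma}=I\cos\varphi+\Sigma\sin\varphi$ is unitary, and $e^{\varphi\Sigma}\Xi e^{-\varphi\Sigma}=\Xi\cos2\varphi+D\sin2\varphi$. At $\omega=\omega_p$, the mean of $S_i$ under $\Prob_p$ is
\[
\bar S_i=e^{2\pi\Sigma/p}\big(I+\omega\theta_i^p(\beta\Sigma+\sigma^2\Xi)+O(\omega^2)\big),\qquad\beta=\Ex(t_i\xi_i).
\]
Consider a block that starts at index $i_0+1$. For $i$ in the block, put $\Phi_i=S_{i_0+1}\cdots S_i$ and $\bar\Phi_i=\bar S_{i_0+1}\cdots\bar S_i$, with $\Phi_{i_0}=\bar\Phi_{i_0}=I$. Since $p$ divides $i_0$,
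\begin{align*}
\bar\Phi_i&=(I+\Delta_{i_0+1})\cdots(I+\Delta_i)\,e^{2\pi i\Sigma/p},\\
\Delta_i&=\omega\theta_i^p\big(\beta\Sigma+\sigma^2\Xi\cos(4\pi i/p)+\sigma^2D\sin(4\pi i/p)\big)+O(\omega^2).
\end{align*}
The norms $\|\Delta_i\|$ are small and have a bounded sum over the block. Hence $\bar\Phi_i$ and $\bar\Phi_i^{-1}$ are bounded.

The block $I_l$, $l\ge1$, consists of $g=l^2w/p$ periods of length $p$. Over one period, $\sin(4\pi i/p)$ and $\sin(4\pi i/p)\cos(4\pi i/p)$ sum to zero, while $\sin^2(4\pi i/p)$ sums to $p/2$. The product of the $I+\Delta_i$ over a period is therefore $e^{-\sigma^2D/(2g)}+O(\omega^2p+g^{-2})$. Multiplying $g$ such factors, we find that the mean matrix of $I_l$ is
\[
e^{-\sigma^2D/2}+O(\omega^2l^2w+g^{-1})=\diag(1/r,r)+O(l^2/x).
\]
In $I_0$ there is no bias. At $\omega=\omega_p+u/w$ with $|u|\le1$, its mean matrix is $e^{u\bar tB\Sigma}+O(B/x)$, and the partial mean products and their inverses are again bounded.

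Next, $\Psi_i=\Phi_i\bar\Phi_i^{-1}$ is a martingale under $\Prob_p$, because
\begin{equation}
\Psi_i-\Psi_{i-1}=\Psi_{i-1}\bar\Phi_{i-1}(S_i-\bar S_i)\bar\Phi_i^{-1}.\label{eq:mart}
\end{equation}
In the Frobenius norm, this increment is at most $C\omega\|\Psi_{i-1}\|$. The increments are orthogonal, so $\Ex_p\|\Psi_i\|^2\le2(1+C\omega^2)^{i-i_0}\le C$. Doob's inequality gives
\[
\Ex_p\max_{i\in I_l}\|\Psi_i-I\|^2\le C\omega^2|I_l| .
\]
Put $\delta=x^{-1/4}$. Let $\mathcal A_p$ be the event that $\|\Psi_i-I\|\le x^{-1/3}$ throughout all blocks at the frequency $\omega_p$, and throughout $I_0$ at the two frequencies $\omega_p\pm\delta/w$. By Markov's inequality,
\begin{equation}
\Prob_p(\mathcal A_p)\ge1-Cd^3x^{-1/3}\to1,\label{eq:good}
\end{equation}
uniformly in $p$.

\emph{Step 3: a resonance on $\mathcal A_p$.} Let $\omega=\omega_p+u/w$ with $|u|\le\delta$. These frequencies lie in $(1/N,\omega_0]$, and $\|S_i(\omega)-S_i(\omega_p)\|\le C\delta/w$. On $\mathcal A_p$, the partial products within each block at $\omega_p$ and their inverses are bounded. Apply the identity (\ref{eq:mart}) with $S_i(\omega)$ and $S_i(\omega_p)$ in place of $S_i$ and $\bar S_i$. It shows that the partial products in $I_l$ change by $O(\delta|I_l|/w)=o(1)$ when $\omega_p$ is replaced by $\omega$. So they and their inverses remain bounded. The matrix of $I_0$ is $I+o(1)$, and the matrix of $I_l$, $l\ge1$, is $\diag(1/r,r)+O(\delta l^2)$.

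Let $U^*$ solve (\ref{eq:rec}) with $U_n^*=(0,1)^{\mathsf T}$, and let $h=X_{Bw}^*/Y_{Bw}^*$. Apply Lemma~\ref{lem:mirror} to $I_1,\dots,I_d$ and then pass through $I_0$. For all $|u|\le\delta$ we obtain
\begin{equation}
|h|\le C_2\delta,\qquad|Y_0^*|\ge r^{d/2}/2\ge x/2,\qquad E_i^*\le Cr^{-l}|Y_0^*|^2\quad(i\in I_l,\ 0\le l\le d).\label{eq:decay}
\end{equation}
The constant $C_2$ does not depend on $B$. We now fix $B>2C_2/\bar t$.

At $u=\pm\delta$, the matrix of $I_0$ is $e^{\pm\delta\bar tB\Sigma}+O(x^{-1/3})$, and $x^{-1/3}=o(\delta)$. Hence
\[
X_0^*/Y_0^*=h\pm\jmath\delta\bar tB+o(\delta).
\]
The imaginary part has opposite signs at the two endpoints. By continuity, $X_0^*/Y_0^*$ is real for some $u$, and then it equals $J_0^*/|Y_0^*|^2$. Since $J_n^*=0$, (\ref{eq:power}) and (\ref{eq:decay}) give
\[
0\le\frac{X_0^*}{Y_0^*}\le C\omega^2w\Big(B+\sum_{l\ge1}l^2r^{-l}\Big)\le\frac{CB}{x}.
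\]
By Lemma~\ref{lem:trap}, on $\mathcal A_p$ every rear law has $\Gamma\ge cx/B$.

\emph{Step 4: removing the bias.} Let $\mathcal P$ consist of $\lfloor\sqrt P\rfloor$ integers in $[P,2P]$ spaced $\lfloor\sqrt P\rfloor$ apart, and let $\mathcal L$ be the average of $\mathcal L_p$ over $p\in\mathcal P$. By independence,
\[
\Ex(\mathcal L_p\mathcal L_{p'})=\prod_i\big(1+\sigma^2\theta_i^p\theta_i^{p'}\big)\le\exp\Big(\sigma^2\sum_i\theta_i^p\theta_i^{p'}\Big).
\]
For $p=p'$, the sum is at most $\sum_{l\ge1}(\omega_p^2l^2w)^{-1}\le Cx$. For $p\ne p'$, divide the indices into $O(d)$ intervals on which the amplitudes of both sines are constant. On any interval, summing geometric series gives
\[
\Big|\sum_i\sin(4\pi i/p)\sin(4\pi i/p')\Big|\le\frac{CP^2}{|p-p'|}\le CP^{3/2}.
\]
The amplitudes are at most $Cx/P$, so $|\sum_i\theta_i^p\theta_i^{p'}|\le Cdx^2P^{-1/2}\to0$. Consequently,
\[
\Ex(\mathcal L-1)^2=\Ex\mathcal L^2-1\le o(1)+CN^{C\epsilon-1/6}.
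\]
Fix $\epsilon$ with $C\epsilon<1/6$. For $\mathcal A=\bigcup_{p\in\mathcal P}\mathcal A_p$, (\ref{eq:good}) now yields
\[
\Prob(\mathcal A)\ge\Ex(\mathcal L\mathbf 1_{\mathcal A})-\Ex|\mathcal L-1|\ge\min_{p\in\mathcal P}\Prob_p(\mathcal A_p)-o(1)\to1 .
\]
By Step 3, on $\mathcal A$ every rear law has $\Gamma\ge(c\epsilon/B)\log N$. This proves the lower bound in probability and, for large $N$, in expectation. For bounded $N$, both bounds on $\Ex\Gamma$ follow from Theorem~\ref{thm:main}i).\qed

\end{document}
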